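# Learning to Tier with Spare Capacity: A Staircase of Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A tiered index is fitted to a query log but judged on future queries, each of which pays for its slowest page. We determine how far spare capacity can substitute for data. A learner sees $N$ independent queries and competes with the best of $M$ candidate tierings. It may exceed the capacities by a factor $\kappa$, but never by more. Let $\kappa_j=1+(j-1)^{j-1}/j^j$, which gives the sequence $2,\frac54,\frac{31}{27},\dots$ For a fixed number of tiers, large $M$ and $N\ge\ln M$, the minimax excess cost over all page sets, candidate families and query distributions has order $(\ln M)/N$ if $\kappa\ge2$, and order

$$N^{-1/2}+\Big(\frac{\ln M}{N}\Big)^{j/(2j-1)}\qquad\text{if }\kappa_j<\kappa<\kappa_{j-1},\ j\ge2 .$$

Thus any fixed proportion of spare capacity improves the dependence on $M$, with no margin assumption, and the rate has infinitely many phase transitions. Up to logarithmic factors, the upper bounds extend to two-tier families of finite VC dimension and to arbitrary fixed query sequences.

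## 1 Introduction

Leung, Quadrianto, Smola and Tsioutsiouliklis [1] turn tiering into a flow problem by giving up exact capacities. In Section B.2 of their supplement they identify a second obstacle: the log may be too short to support a separate decision for every page. They suggest restricting the tierings by means of page features. Generalization to future traffic is also the concern of [2].

We show that these two issues are linked. Uniform convergence, as used for minimum volume sets [3], finds a tiering within $\varepsilon$ of the best of $M$ candidates from $O(\varepsilon^{-2}\ln M)$ queries. If the capacities may be exceeded by a factor $\kappa$, the worst-case requirement is as follows.

| Capacity factor | Order of the number of queries |
|---|---|
| $\kappa\ge2$ | $\varepsilon^{-1}\ln M$ |
| $5/4<\kappa<2$ | $\varepsilon^{-2}+\varepsilon^{-3/2}\ln M$ |
| $31/27<\kappa<5/4$ | $\varepsilon^{-2}+\varepsilon^{-5/3}\ln M$ |
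| $\kappa_j<\kappa<\kappa_{j-1}$ | $\varepsilon^{-2}+\varepsilon^{-(2-1/j)}\ln M$ |

The optimal learner takes the candidate that does best on the log and adds the pages on which $j$ other candidates agree. Whenever the family is rich enough to cause overfitting, such an addition fits into the spare capacity and pays for the error. The lower bound shows that in the worst case no other use of the space gives a better rate.

Spare capacity is a classical device in the competitive analysis of paging [4], including requests for bundles of pages [5]. Without it, regret against the best fixed cache grows as the square root of the horizon [6]. The closest statistical results obtain fast rates by abstaining where two classifiers disagree [7] or by probing two experts [8]. The first row of the table is an instance of their mechanism.

Our contribution is the range $1<\kappa<2$, where the union of two candidates need not fit. There we know of no earlier improvement on uniform convergence for queries of unrestricted length. The exponents $j/(2j-1)$ are familiar from Tsybakov's margin condition [9, 10], which is an assumption on the data. Here the capacity alone sets the exponent.

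## 2 Tiering from a Finite Log

### 2.1 Setting

Let $D$ be a finite set of pages, and let $C_1\le\dots\le C_{k-1}$ be positive integer capacities. A tiering $z\in\{1,\dots,k\}^D$ is *$\kappa$-feasible* if

$$|\{d:z_d\le t\}|\le\kappa C_t\quad\text{for all }t<k.$$

A query $q$ is a set of pages. Put $h_t(z,q)=1$ if $z_d\le t$ for every $d\in q$, and $h_t(z,q)=0$ otherwise. A miss at level $t$ costs $p_t\ge0$, where $\sum_{t<k}p_t=1$. The cost of a query is therefore one minus the reward

$$h_z(q)=\sum_{t<k}p_t\,h_t(z,q).$$

For $k=2$ we identify a tiering with its first tier, the *cache*, and write $C=C_1$.

The learner knows a family $\mathcal Z$ of at most $M$ candidates, each 1-feasible. It sees $N$ independent queries from an unknown distribution $P$, whose empirical distribution is $P_N$. We write $Pf$ for the mean of $f$. The learner may randomize, and its output $\hat z$ need not be a candidate, but $\hat z$ must always be $\kappa$-feasible. Define

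$$R_\kappa(M,N)=\sup_{D,\,C,\,p,\,\mathcal Z}\ \inf_{\hat z}\ \sup_P\ \Big[\max_{z\in\mathcal Z}Ph_z-\mathbb E\,Ph_{\hat z}\Big].$$

### 2.2 Minimax Rates

Set $\kappa_0=\infty$ and

$$\kappa_j=1+\max_{0\le s\le1}(1-s)s^{j-1}=1+\frac{(j-1)^{j-1}}{j^j}\qquad(j\ge1).\tag{1}$$

Implied constants depend only on $\kappa$, $k$ and $j$.

**Theorem 1** *Fix $k\ge2$ and $\kappa>1$. There is $M_0(\kappa)$ such that for all $M\ge M_0(\kappa)$ and $N\ge\ln M$,*

$$R_\kappa(M,N)\asymp\begin{cases}\dfrac{\ln M}{N}&\text{if }\kappa\ge2,\\[2mm] \dfrac1{\sqrt N}+\Big(\dfrac{\ln M}{N}\Big)^{j/(2j-1)}&\text{if }\kappa_j<\kappa<\kappa_{j-1},\ j\ge2.\end{cases}$$

*The upper bounds hold for all $M\ge2$.*

In the second case the term involving $M$ dominates until $N=(\ln M)^{2j}$. After that point the number of candidates no longer affects the rate.

## 3 Patching

### 3.1 Algorithm

Take $j=1$ if $\kappa\ge2$. Otherwise take the least $j$ with $\kappa>\kappa_j$. The *patch* of a tuple $\mathbf z=(z^0,\dots,z^j)\in\mathcal Z^{j+1}$ is the tiering

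$$d\mapsto\min\big(z^0_d,\ \max(z^1_d,\dots,z^j_d)\big).$$

For caches this is $S^0\cup(S^1\cap\dots\cap S^j)$. The tuple *fits* if its patch is $\kappa$-feasible. Constant tuples always fit. The reward of the patch is at least $h_{z^0}+G_{\mathbf z}$, where

$$G_{\mathbf z}(q)=\sum_tp_t\,\big(1-h_t(z^0,q)\big)\prod_{i=1}^jh_t(z^i,q)\in[0,1].$$

**Algorithm 1**

1. Choose $z^0\in\mathcal Z$ to maximize $P_Nh_z$.
2. Among the fitting tuples that begin with $z^0$, choose one that maximizes $P_NG_{\mathbf z}$. Return its patch.

This two-stage form follows Audibert's star algorithm [11] and the learner of [7].

### 3.2 Capacity Constraints

Suppose that $z^0,\dots,z^j$ are drawn independently from a distribution $\pi$ on $\mathcal Z$. With $b_t=\pi\{z:h_t(z,q)=1\}$, the expected gain on $q$ is

$$\mathbb E\,G_{\mathbf z}(q)=\sum_tp_t(1-b_t)b_t^j.\tag{2}$$

By (1), the patch puts at most $\kappa_jC_t$ pages in the first $t$ tiers *on average*. To meet a hard constraint we need concentration.

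Let $j\ge2$ and $\kappa>\kappa_j$, and put

$$\tau=\min\Big\{1,\frac{\kappa-\kappa_j}{3(j+1)\sqrt k}\Big\},\qquad\theta=\frac{\tau^2}4 .$$

Represent a candidate by the rescaled thermometer code $x(z)_{dt}=\mathbf 1\{z_d\le t\}/\sqrt{kC_t}$, so that $\|x(z)\|_2\le1$. A *cap of level $\ell$* is a set $\{z\in\mathcal Z:\langle x(z),u\rangle\ge\ell\theta\}$ with $u$ a unit vector. The whole family is a cap of level 0, and caps of level above $1/\theta$ are empty.

Call $\pi$ *$\beta$-flat* if, for some integer $\ell\ge0$, it is supported on a cap of level $\ell$ and gives mass less than $\beta$ to every cap of level $\ell+1$.

**Lemma 2** *Let $j\ge2$ and $\kappa>\kappa_j$. If $\pi$ is $\beta$-flat with $\beta\le\tau/4$, then a tuple drawn from $\pi^{j+1}$ fails to fit with probability at most $2k(j+1)\beta$.*

### 3.3 Paying for Overfitting

Let $\gamma(z)\ge0$ be the largest value of $PG_{\mathbf z}$ over fitting tuples that begin with $z$. Define the pseudometric

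$$\operatorname{dist}(z,z')=\sum_tp_t\,P\{q:h_t(z,q)\ne h_t(z',q)\}.$$

The candidates that cannot be improved by a patch form a small set in this metric, however large $M$ is.

**Lemma 3** *Let $j\ge2$ and $\kappa>\kappa_j$. There is $a=a(\kappa,k,j)$ with the following property. For $0<\rho\le\frac12$, any set of candidates with $\gamma(z)<\frac12(\rho/4)^j$ and pairwise distances greater than $\rho$ has at most $\rho^{-a}$ members.*

As a result, a candidate can look much better on the log than it really is only if it has a good patch.

**Lemma 4** *Let $M\ge2$, $N\ge\ln M$ and $\Gamma=\mathbb E\max_{z\in\mathcal Z}\big[(P_N-P)h_z-\gamma(z)/3\big]$. If $j=1$ and $\kappa\ge2$, then $\Gamma\le6(\ln M)/N$. If $j\ge2$ and $\kappa>\kappa_j$, then*

$$\Gamma=O\Big(N^{-1/2}+\big((\ln M)/N\big)^{j/(2j-1)}\Big).$$

## 4 Hard Instances

Let $j\ge1$ and $\kappa<\kappa_{j-1}$. By (1) there is a rational $s\in(0,1)$ with

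$$3\xi:=s+(1-s)s^{j-1}-\kappa s>0.\tag{3}$$

Write $\mu_s$ for the law of a random subset of $[M]$ that contains each element independently with probability $s$. Every page has a *type* $Y\subseteq[M]$, which can be read as a list of binary features. The fraction of pages of type $Y$ is $\mu_s(Y)$. Candidate $i$ caches the pages with $i\in Y$, so $C=s|D|$.

Fix $0<\alpha\le s/2$ and define $s'$ by $(1-\alpha)(1-s')=1-s$. To generate a query, first draw $X\sim\mu_\alpha$. Then draw $r$ pages independently. Each is a uniform page of type $X\cup W'$, with a fresh $W'\sim\mu_{s'}$. Candidate $i$ serves the query whenever $i\in X$, so its hit rate is at least $\alpha$.

**Lemma 5** *Under (3) there are $\alpha_0,A>0$, independent of $M$, such that for $\alpha\le\alpha_0$ and $r=\lceil(2j/\xi)\ln(1/\alpha)\rceil$, every cache of at most $\kappa C$ pages has hit rate at most $\alpha+A\alpha^j$.*

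The construction resembles the dictatorship test of Bansal and Khot [12]. If a query contained *all* pages whose type includes $X$, the bound would follow from the biased form of the Kruskal–Katona theorem [13]. Short queries require a robust version, in the spirit of [14]. We prove the version we need by a martingale argument.

## 5 Practical Issues

Algorithm 1 evaluates $O(M^j)$ tierings on the log. It therefore runs in polynomial time for an explicit list of candidates and fixed $\kappa$. For exponentially large families our results concern data only.

The hard instances have queries of just $O(1+\ln(N/\ln M))$ pages, but the number of pages is exponential in $M$. They show that Theorem 1 is optimal among bounds that do not depend on the size of the index. Particular families may be easier.

At the isolated values $\kappa=\kappa_j$ with $j\ge2$, monotonicity in $\kappa$ places the rate between the two neighboring steps. We do not determine it exactly.

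## 6 Extensions

We consider larger families, arbitrary query sequences, and two settings in which the staircase disappears.

### 6.1 Beyond Explicit Lists

**Corollary 6** *Let $k=2$. Suppose that the sets $\{q:h_z(q)=1\}$, $z\in\mathcal Z$, have VC dimension at most $V\ge1$, and that $N\ge2V$. Then the upper bounds of Theorem 1 hold with $V\ln(eN/V)$ in place of $\ln M$.*

*For the family of all caches of at most $C$ pages one may take $V=C$. For this family, fixed $\kappa\ge2$ and sufficiently large $N/C$, the minimax excess cost over all page sets has order $(C/N)\ln(N/C)$.*

For example, 26% spare capacity and $O(\varepsilon^{-2}+C\varepsilon^{-3/2}\ln(1/\varepsilon))$ queries suffice to come within $\varepsilon$ of the best cache of size $C$. Uniform convergence asks for $O(C\varepsilon^{-2})$ queries. Whether the intermediate steps are tight for this particular family remains open.

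The corollary also covers caches defined by thresholding a linear function of $f$ page features. For queries of at most $r$ pages these have $V=O(f\ln(2r))$ [15].

### 6.2 Online Tiering

Now let $q_1,\dots,q_N$ be an arbitrary sequence fixed in advance, with $N$ known. The learner selects a tiering before each query and is not charged for moving pages. Its regret is the total reward of the best candidate minus its own expected total reward.

**Theorem 7** *Let $M,N\ge2$ and $N\ge\ln M$. There is a randomized learner, $\kappa$-feasible in every round, whose regret is at most $\ln M$ if $\kappa\ge2$, and*

$$O\Big(\sqrt{N\ln N}+(\ln M)^{j/(2j-1)}N^{(j-1)/(2j-1)}\Big)\qquad\text{if }\kappa>\kappa_j,\ j\ge2.$$

Returning the tiering of a uniformly random round converts regret into excess cost. Hence, in the ranges of Theorem 1, these bounds are optimal up to constants and the factor $\sqrt{\ln N}$ in the first term.

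### 6.3 Soft Capacity and Short Queries

The intermediate steps require both a hard constraint and queries of growing length.

**Lemma 8** *Let $k=2$ and $\kappa=1+\delta$ with $0<\delta\le1$. If the capacity need only hold in expectation, regret $\delta^{-1}\ln M$ is achievable. If it must always hold, but queries have at most $r$ pages and $\delta C\ge2r$, regret $(2/\delta)^r\ln M$ is achievable.*

So for large caches and $j\ge2$, the logarithmic query length in Section 4 is necessary up to a constant factor.

## 7 Proofs

We use two standard tools. The first is a maximal inequality. For $K$ functions with $|f_i|\le1$ and for $0<\lambda\le1$,

$$\mathbb E\max_i\big[(P_N-P)f_i-\lambda Pf_i^2\big]\le\frac{\ln K}{\lambda N}.\tag{4}$$

Indeed, $e^y\le1+y+y^2$ for $|y|\le1$, so the exponential of $\lambda N$ times each bracket has mean at most one. Summing over $i$ and applying Jensen's inequality gives (4).

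The second is Fano's inequality for lists. Let $i$ be uniform on $m$ values, and let the data have law $Q_i$, where $\mathrm{KL}(Q_i\|Q_0)\le J$ for some fixed $Q_0$. A list of at most $L$ indices computed from the data contains $i$ with probability at most $(J+\ln2)/\ln(m/L)$. In particular,

$$\Pr(i\in\text{list})\le\tfrac14\quad\text{if }J\le\tfrac1{16}\ln m\text{ and }m\ge\max(L^2,2^{16}).\tag{5}$$

**Lemma 2** *(Samples from a flat distribution fit.)*

**Proof** Let $\pi$ be supported on the cap with level $\ell$ and direction $u$, and put $c=\ell\theta\le1$. Fix $v$ with $\|v\|\le1$ and let $w=cu+\tau v$. If a point $x=x(z)$ of the support satisfies $\langle x-cu,v\rangle>\tau$, then

$$\langle x,w\rangle>c^2+c\tau\langle u,v\rangle+\tau^2\ge\frac{c^2+\|w\|^2+\tau^2}{2}\ge c\|w\|+\frac{\tau^2}2 .$$

Thus $0<\|w\|\le2$, and $z$ lies in the cap of level $\ell+1$ with direction $w/\|w\|$. The same argument applies to $-v$. By flatness, $|\langle x-cu,v\rangle|\le\tau$ outside a set of mass at most $2\beta$.

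The mean $\bar x$ of $x$ therefore satisfies $|\langle\bar x-cu,v\rangle|\le\tau+4\beta\le2\tau$. Hence

$$\pi\{|\langle x-\bar x,v\rangle|>3\tau\}\le2\beta.\tag{6}$$

Fix $t$. Let $y^i_d=\mathbf 1\{z^i_d\le t\}$, and let $m_d$ be its mean. The patch adds $\sum_d(1-y_d^0)y_d^1\cdots y_d^j$ pages to the first $t$ tiers of $z^0$.

Replace $y^0,\dots,y^j$ by $m$, one at a time. Step $i$ changes the sum by $\pm\sum_d(y^i_d-m_d)\omega_d$, where $\omega_d$ is the product of the other factors and is independent of $z^i$. All these factors lie in $[0,1]$. Since $j\ge2$, one of them is $m_d$ or some $y_d^{i'}$, so $\sum_d\omega_d^2\le C_t$.

Apply (6) conditionally on the other draws, with $v=\omega/\sqrt{C_t}$ placed on the coordinates of tier $t$. Except with probability $2\beta$, the step changes the sum by at most $3\tau\sqrt k\,C_t$. Take a union bound over $i$ and $t$. Outside an event of probability $2k(j+1)\beta$, the first $t$ tiers of the patch hold, for every $t$, at most

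$$C_t+\sum_d(1-m_d)m_d^j+(\kappa-\kappa_j)C_t\le\kappa C_t$$

pages. The last inequality uses (1) and $\sum_dm_d\le C_t$. ■

**Lemma 3** *(Few separated candidates lack a good patch.)*

**Proof** Let $F_0$ be such a set, and put $\beta=\tau(\rho/4)^j/(4k(j+1))$. We use a density increment. If a cap of level $\ell+1$ contains at least a $\beta$ fraction of $F_\ell$, let $F_{\ell+1}$ be its intersection with $F_\ell$. The process stops at some $\ell\le1/\theta$, and the uniform distribution $\pi$ on $F_\ell$ is then $\beta$-flat.

Suppose that $|F_0|>\beta^{-1/\theta}$. Then $|F_\ell|\ge2$, so two independent draws from $\pi$ have expected distance at least $\rho/2$. Equivalently,

$$P\sum_tp_tb_t(1-b_t)\ge\rho/4.$$

Since $(1-b)b^j\ge(b(1-b))^j$, equation (2) and Jensen's inequality give $\mathbb E\,PG_{\mathbf z}\ge(\rho/4)^j$. By Lemma 2, tuples that do not fit contribute at most $\frac12(\rho/4)^j$ to this expectation. So some fitting tuple from $F_\ell$ has $PG_{\mathbf z}\ge\frac12(\rho/4)^j$, which contradicts the assumption on $\gamma$.

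Hence $|F_0|\le\beta^{-1/\theta}$. Since $\rho\le\frac12$, this is at most $\rho^{-a}$ for a suitable $a$. ■

**Lemma 4** *(Patches pay for overfitting.)*

**Proof** Write $\Delta(z)=(P_N-P)h_z$. Note that $P(h_z-h_{z'})^2\le\operatorname{dist}(z,z')$.

First let $j=1$ and $\kappa\ge2$, and let $z^*$ maximize $Ph_z$. Every pair fits. The numbers $PG_{(z,z^*)}$ and $PG_{(z^*,z)}$ have sum $\operatorname{dist}(z,z^*)$ and difference $Ph_{z^*}-Ph_z\ge0$. Hence $\gamma(z)\ge\operatorname{dist}(z,z^*)/2$. Apply (4) to the functions $h_z-h_{z^*}$ with $\lambda=1/6$, and use $\mathbb E\Delta(z^*)=0$.

For $j\ge2$ we use chaining. Put $L=\lfloor\log_2N\rfloor$, $\mathcal Z_0=\mathcal Z$ and

$$\mathcal Z_i=\{z:\gamma(z)<\tfrac12(2^{-i}/4)^j\}\qquad(1\le i\le L).$$

These sets decrease with $i$. Let $\mathcal N_i$ be a maximal subset of $\mathcal Z_i$ with pairwise distances greater than $2^{-i}$. Then $|\mathcal N_0|=1$, and $|\mathcal N_i|\le2^{ai}$ by Lemma 3. Let $i(z)$ be the largest $i\le L$ with $z\in\mathcal Z_i$. For $i\le i(z)$, choose $z^{(i)}\in\mathcal N_i$ within distance $2^{-i}$ of $z$. None of these choices depends on the log.

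Let $B_i$ be the maximum of 0 and all differences $\Delta(y)-\Delta(y')$ with $y\in\mathcal N_i$, $y'\in\mathcal N_{i-1}$ and $\operatorname{dist}(y,y')\le3\cdot2^{-i}$. Inequality (4) with $\lambda=\sqrt{2^i/N}$ gives

$$\mathbb EB_i\le(2ai+4)\,2^{-i/2}N^{-1/2}.$$

For every $z$,

$$\Delta(z)\le\Delta(z^{(0)})+\sum_{i=1}^LB_i+\big[\Delta(z)-\Delta(z^{(i(z))})\big].$$

The first term does not depend on $z$ and has mean zero. The sum has mean $O(N^{-1/2})$. Applying (4) to the last term, we obtain for every $0<\lambda\le1$

$$\Gamma\le O(N^{-1/2})+\frac{\ln M}{\lambda N}+\max_z\big[\lambda2^{-i(z)}-\gamma(z)/3\big].$$

If $i(z)=L$, the bracket is at most $2/N$. Otherwise put $\rho=2^{-i(z)}$. Then $\gamma(z)\ge\frac12(\rho/8)^j$, so the bracket is positive only if $\rho^{j-1}<6\cdot8^j\lambda$. It is therefore $O(\lambda^{j/(j-1)})$. The choice $\lambda=((\ln M)/N)^{(j-1)/(2j-1)}$ proves the claim. ■

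**Lemma 5** *(Spare capacity gains only $O(\alpha^j)$.)*

**Proof** Let $\varphi(Y)$ be the cached fraction of the pages of type $Y$, so that $\mathbb E_{\mu_s}\varphi\le\kappa s$. Given $X$, the query is served with probability $g(X)^r$, where $g(X)=\mathbb E_{W'}\varphi(X\cup W')$.

(A) *Heavy sets.* Put $F(B)=\mathbb E_{Y\sim\mu_s}\varphi(Y\cup B)$, which is the mean of $\varphi(Y)$ given $B\subseteq Y$. Call $B$ *heavy* if $F(B)>1-\xi$. The empty set is not heavy, because $\kappa s\le1-3\xi$.

If $\{i\}$ is heavy, then every heavy $B$ with $|B|\le j-1$ contains $i$. Otherwise we would have

$$\kappa s\ge\mu_s\{Y:i\in Y\text{ or }B\subseteq Y\}-2\xi\ge s+(1-s)s^{j-1}-2\xi,$$

contrary to (3).

(B) *A martingale of functions.* Write $W'=U\cup W$ with independent $U,W\sim\mu_\sigma$. Since $s\le\alpha+2\sigma$, we have $\sigma\ge s/4$. For $0\le m\le M$ define

$$H_m(U)=\mathbb E\big[\varphi(X\cup U\cup W)\mid X\cap[m],\,U\big].$$

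As $X$ is revealed, $(H_m)$ is a martingale with values in $L^2(\mu_\sigma)$. Let $(T_Bf)(U)=f(U\cup B)$. Each $T_{\{m\}}$ has norm at most $\sigma^{-1/2}\le K:=2/\sqrt s$. The means of $H_M$ and $T_BH_0$ over $U$ are $g(X)$ and $F(B)$.

If $m\in X$, then $H_m=T_{\{m\}}H_{m-1}$. If $m\notin X$, then $H_{m-1}=\alpha T_{\{m\}}H_{m-1}+(1-\alpha)H_m$, and so $\|H_m-H_{m-1}\|\le\alpha$. We also claim that

$$\mathbb E\big[\|H_M-H_m\|^2\mid X\cap[m]\big]\le\alpha/s.\tag{7}$$

Fix $U$ and $X\cap[m]$. Then $H_M(U)$ is the conditional mean, given $X\setminus[m]$, of a $[0,1]$-valued function of $(X\cup W)\setminus[m]$. With $s_1=\Pr(i\in X\cup W)\ge\max(\alpha,\sigma)$, the indicators of $i\in X$ and $i\in X\cup W$ have squared correlation

$$c^2=\frac{\alpha(1-s_1)}{(1-\alpha)s_1}\le\frac{4\alpha}s.$$

In the orthonormal product bases, conditioning multiplies each coefficient of degree $n$ by $c^n$. So the variance of $H_M(U)$ is at most $c^2/4$. Averaging over $U$ proves (7).

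(C) *Few elements of $X$ matter.* Define $e_0=0$ and $e_{i+1}=K(e_i+2)$. Put $\delta=\xi/(2e_{j-1}+2)$ and assume $\alpha\le\delta$. Let $m_0=0$, and let $m_{i+1}$ be the first $m>m_i$ with $\|H_m-H_{m_i}\|>\delta$, if there is one. Let $I$ be the last index for which $m_I$ exists. Doob's inequality and (7), applied after each of these stopping times, give

$$\Pr(I\ge i)\le\big(\alpha/(s\delta^2)\big)^i.\tag{8}$$

For each $i\le I$ there is $B\subseteq X$ with $|B|\le i$ and $\|H_{m_i}-T_BH_0\|\le e_i\delta$. For $i=0$ take $B=\emptyset$. For the inductive step let $m=m_{i+1}$, so that $\|H_{m-1}-T_BH_0\|\le(e_i+1)\delta$. If $m\in X$, apply $T_{\{m\}}$ and add $m$ to $B$. If $m\notin X$, keep $B$ and use $\|H_m-H_{m-1}\|\le\delta$. Both cases give the bound $e_{i+1}\delta$.

Finally, $\|H_M-H_{m_I}\|\le\delta$. So if $I\le j-1$, the last set $B$ satisfies $|g(X)-F(B)|\le\xi/2$. If in addition $g(X)>1-\xi/2$, then $X$ contains a heavy set of size at most $I$.

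(D) *Conclusion.* Consider the event $g(X)>1-\xi/2$.

- If $j=1$, it forces $I\ge1$.
- If $j\ge2$ and some $\{i\}$ is heavy, then by (A) it forces $i\in X$ or $I\ge j$.
- If $j\ge2$ and no singleton is heavy, it forces $I\ge2$, which by (8) has probability at most $\alpha$ when $\alpha$ is small.

In every case its probability is at most $\alpha+(\alpha/(s\delta^2))^j$. Outside this event, $g(X)^r\le e^{-r\xi/2}\le\alpha^j$. Take $A=1+(s\delta^2)^{-j}$. ■

**Theorem 1** *(Minimax rates.)*

**Proof** (A) *Upper bounds.* Taking maxima over all tuples, put

$$E_1=\max_{\mathbf z}\big[P_NG_{\mathbf z}-\tfrac32PG_{\mathbf z}\big],\qquad E_2=\max_{\mathbf z}\big[\tfrac12PG_{\mathbf z}-P_NG_{\mathbf z}\big].$$

Since $G_{\mathbf z}^2\le G_{\mathbf z}$, inequality (4) with $\lambda=\frac12$ bounds the mean of each by $2(j+1)(\ln M)/N$. Compare the tuple $\mathbf z$ chosen by Algorithm 1 with one that attains $\gamma(z^0)$. This gives

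$$\tfrac32PG_{\mathbf z}\ge\tfrac12\gamma(z^0)-E_1-E_2.$$

The output therefore has reward at least $Ph_{z^0}+\gamma(z^0)/3-\frac23(E_1+E_2)$. On the other hand, $\max_zPh_z\le\mathbb E\,P_Nh_{z^0}$. Hence the excess cost is at most $\Gamma+3(j+1)(\ln M)/N$, and Lemma 4 applies.

(B) *The lower bound involving $M$.* Two tiers suffice, since we may take $p_1=1$ and all capacities equal. Use the instance of Section 4, with $j=1$ if $\kappa\ge2$. For a small constant $c>0$ put

$$\alpha=c\big((\ln M)/N\big)^{1/(2j-1)},\qquad\varepsilon=4A\alpha^j.$$

We may assume $\alpha\le\alpha_0$ and $\alpha+\varepsilon\le\frac12$. Let $P^0$ be the query law of Section 4. Obtain $P^i$ by raising $\Pr(i\in X)$ to $\alpha+\varepsilon$, leaving the law of the pages given $X$ unchanged. Under $P^i$, candidate $i$ has hit rate at least $\alpha+\varepsilon$.

For a $\kappa$-feasible cache, let $f=g^r$ and $c_i=\mathbb E[f\mid i\in X]-\mathbb E[f\mid i\notin X]\le1$, where $X\sim\mu_\alpha$. By Lemma 5 its hit rate under $P^i$ is

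$$\mathbb Ef+\varepsilon c_i\le\alpha+\varepsilon/4+\varepsilon c_i.$$

Bessel's inequality gives $\alpha(1-\alpha)\sum_ic_i^2\le\mathbb Ef^2\le(1+A)\alpha$. So the list of indices with $c_i>\frac14$ has at most $32(1+A)$ members.

Draw $i$ uniformly and generate the log from $P^i$. By data processing and the $\chi^2$ bound,

$$N\,\mathrm{KL}(P^i\|P^0)\le\frac{N\varepsilon^2}{\alpha(1-\alpha)}\le32A^2c^{2j-1}\ln M\le\frac{\ln M}{16}$$

for small $c$. For $M\ge M_0(\kappa)$, (5) shows that the list of the learner's cache contains $i$ with probability at most $\frac14$. Hence $\mathbb Ec_i\le\frac12$, and the average excess cost is at least $\varepsilon/4\asymp((\ln M)/N)^{j/(2j-1)}$.

(C) *The lower bound $N^{-1/2}$.* Let $\kappa<2$. Take two disjoint blocks of $C$ pages, and use them both as the candidates and as the only queries. No $\kappa$-feasible cache serves both. Give them probabilities $\frac12\pm\varepsilon$ in random order, with $\varepsilon=1/(10\sqrt N)$. By Pinsker's inequality, the two laws of the log are within total variation distance $\frac14$. So the learner misses the likelier block with probability at least $\frac38$, and its excess cost is at least $3\varepsilon/4$. ■

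**Corollary 6** *(Families of finite VC dimension.)*

**Proof** If $V\ln(eN/V)>N/2$, the upper bounds are trivial. Otherwise keep one candidate for each pattern of hits on the first $\lfloor N/2\rfloor$ queries. By Sauer's lemma at most $(eN/V)^V$ candidates remain. One of them agrees with the best candidate on these queries. By the standard bound for consistent hypotheses [16], their expected distance is $O((V/N)\ln(eN/V))$. Run Algorithm 1 on the retained candidates with the rest of the log.

Now suppose that the caches of at most $C$ pages shatter a set of queries. Each query can be missed while all the others are served, so it has a page that belongs to no other. All of them can also be served together. Hence there are at most $C$ of them.

For the lower bound, put $n=N/C$, $m=\lceil512\kappa^2n/\ln n\rceil$ and $\varepsilon=4\kappa/m$. Take $C$ groups of $m$ pages, and mark one page in each group independently and uniformly. A query picks a uniform group. With probability $\varepsilon$ it requests the marked page, and otherwise it requests a uniform page of the group. The best cache has hit rate at least $\varepsilon$. The learner's hit rate is at most $\kappa/m=\varepsilon/4$ plus $\varepsilon$ times the fraction of marked pages that it holds.

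At most a quarter of the groups contain more than $4\kappa$ cached pages. Fix a group and condition on all other marks. Relative to the law in which this group is uniform, the log has divergence at most $n\varepsilon^2m\le(\ln n)/32\le(\ln m)/16$. For large $n$, (5) shows that the learner holds this group's mark among at most $4\kappa$ of its pages with probability at most $\frac14$.

The expected fraction of marks held is thus at most $\frac12$. The excess cost is at least $\varepsilon/4\asymp(\ln n)/n$. ■

**Theorem 7** *(Online tiering.)*

**Proof** We use exponential weights [17]. After each query, the weight of $z$ is multiplied by $e^{\eta h_z(q)}$, where $0<\eta\le1$. Let $\pi$ denote the normalized weights. By Hölder's inequality and $e^y\le1+y+y^2$, the logarithm of the total weight grows by

$$\ln\mathbb E_\pi e^{\eta h_z(q)}\le\sum_tp_t\ln\mathbb E_\pi e^{\eta h_t(z,q)}\le\eta\sum_tp_t\big(b_t+\eta b_t(1-b_t)\big).\tag{9}$$

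If $\kappa\ge2$, take $j=1$ and $\eta=1$, and play the patch of two draws from $\pi$. By (2), the right side of (9) is at most the expected reward. Summing over rounds gives regret at most $\ln M$.

For $j\ge2$, put $\beta=\tau/(4N)$ and $L=\lfloor1/\theta\rfloor$. We maintain a partition of $\mathcal Z$ into groups, starting from a single group of level 0. The members of a new group receive weight 1. Before each round, repeat the following step for as long as possible: if a cap of level $\ell+1$ holds at least a $\beta$ fraction of the weight of a nonempty group of level $\ell$, move the members in that cap to a new group of level $\ell+1$. Each candidate moves at most $L$ times in total. When the process stops, the weights of every nonempty group are $\beta$-flat.

Each nonempty group draws a tuple from its weights. It proposes the patch if the tuple fits, and $z^0$ otherwise. By Lemma 2 and (2), the expected reward $v$ of the proposal satisfies

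$$v\ge\sum_tp_t\big(b_t+(1-b_t)b_t^j\big)-2k(j+1)\beta.$$

For $b\in[0,1]$ we have $(1-b)(\eta b-b^j)\le\eta^{j/(j-1)}$. A candidate joins a group only when the group is created, and departures only reduce its total weight. So if $z$ stays in a group for $n$ rounds, summing (9) over these rounds gives

$$\sum(h_z(q)-v)\le\frac{\ln M}\eta+n\big(\eta^{j/(j-1)}+2k(j+1)\beta\big).\tag{10}$$

It remains to choose among the groups. The weight of a group starts at no more than $M$ and grows by a factor of at most $e^N$ in total. Each split multiplies it by at most $1-\beta$, and it is at least 1 while the group is nonempty. A group therefore has at most $1+2N/\beta$ children, and at most $Q=(2+2N/\beta)^L$ groups are ever created.

Number the groups in order of creation, and let an empty or not yet created group propose a fixed candidate. The groups and their values $v$ are deterministic functions of the queries seen. As in [18], run a second exponential weights algorithm over all sequences of group numbers with at most $L$ switches. There are at most $(QN)^{L+1}$ such sequences, so this algorithm has regret $O(\sqrt{N\ln N})$ against each of them.

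One sequence follows the group of the best candidate. By (10), the total regret is at most

$$O(\sqrt{N\ln N})+(L+1)\frac{\ln M}{\eta}+N\eta^{j/(j-1)}.$$

Take $\eta=((\ln M)/N)^{(j-1)/(2j-1)}$. ■

**Lemma 8** *(Soft capacity and short queries.)*

**Proof** Draw caches $S^0,S^1$ independently from exponential weights with rate $\eta$. In the first case take $\eta=\delta$. Play $S^0\cup S^1$ with probability $\delta$, and $S^0$ otherwise.

In the second case take $\eta=(\delta/2)^r$. Add to $S^0$ a uniformly random set of $\lfloor\delta C\rfloor$ pages of $S^1\setminus S^0$, or all of them if there are fewer. A query served by $S^1$ is then served with probability at least $((\lfloor\delta C\rfloor-r+1)/C)^r\ge\eta$.

In both cases the expected reward is at least $b_1+\eta b_1(1-b_1)$. Summing (9) gives regret at most $(\ln M)/\eta$. ■
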